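\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pdata}{p_{\mathsf{data}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\poly}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Linear Barrier for Higher-Order Diffusion Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order solvers sample from a diffusion model in $\R^d$ with nearly $d$ score evaluations, and adaptive samplers have recently lowered this count to $\widetilde O(\sqrt d)$ in total variation. This paper shows that the linear rate cannot be improved once rare events matter. Even with exact scores and unlimited computation, every sampler needs more than $d/8$ evaluations in expectation to reach a small constant error in any R\'enyi divergence of order above one, or to sample exactly. To reach total-variation error $\varepsilon$, it needs the order of
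\[
\min\Big\{d,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}
\]
evaluations. The hard targets are small perturbations of a Gaussian and of a mixture of two Gaussians. The R\'enyi bound is tight up to log factors: a higher-order solver equipped with a few checks attains a density ratio of at most $1+\varepsilon$ everywhere with $\widetilde O(d)$ evaluations. If the Jacobian of the score is also available, $\widetilde O(d^{3/4})$ evaluations suffice. Second-order information therefore gives a polynomial speedup that no scheme built from scores can reproduce, whatever its order.
\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model generates data by repeated denoising \citep{ho2020,song2021}. Each denoising step calls a large network, so the number of calls largely determines the cost of a sample. Much effort has gone into lowering this number through better numerical schemes. We study what such schemes can achieve when the model is perfect and the sampler must also get rare events right.

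\subsection{Score evaluations and sampling guarantees}

Let $X_0\sim\Pdata$ be a data point in $\R^d$, and let $p_\sigma$ be the density of $X_0+\sigma Z$, where $Z$ is an independent standard Gaussian vector. A sampler evaluates the scores $\nabla\log p_\sigma(x)$ at points and noise levels of its choice. Its output law $\ph$ should approximate a slightly noised version of the data, which after rescaling is $p_1$.

Most analyses bound the total-variation (TV) distance between $\ph$ and $p_1$. This is an additive guarantee, and it says little about events that are rarer than the tolerance. A bound on a R\'enyi divergence of order above one, for example a bound on $\chi^2(\ph\,\|\,p_1)$, ensures that an event which is extremely rare under the target stays extremely rare under the sampler. Such bounds are standard in the theory of sampling, where they define a warm start \citep{altschuler2024}. For generative models they limit the chance of an output in an empty region between modes, a failure studied empirically by \citet{aithal2024}.

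\subsection{Training-free acceleration}

\citet{li2025} combined Lagrange interpolation with successive refinement to obtain a solver of any fixed order $K$. With exact scores, and after a burn-in of order $d^2$, it reaches TV error $\varepsilon$ with $\widetilde O(d^{1+2/K}\varepsilon^{-1/K})$ evaluations. They asked how much more can be gained by letting the order grow; see \citet{wei2026} for progress. Polylogarithmic dependence on $1/\varepsilon$ was obtained by \citet{gatmiry2026} and \citet{chen2026a}. Most recently, \citet{chen2026b} and \citet{wang2026} used adaptive steps to reach $\sqrt d\,\mathrm{polylog}(d/\varepsilon)$ evaluations.

The rate $\sqrt d$ matches a lower bound of \citet{xun2026}. That bound, like those of \citet{chen2026b} and \citet{wang2026}, concerns samplers that must tolerate an inexact oracle. In particular, the nearly linear lower bounds in the last two papers disappear as the permitted score error goes to zero. These results leave open whether, with exact scores, $\widetilde O(\sqrt d)$ evaluations could also give a R\'enyi guarantee, or even an exact sample.

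\subsection{Main contributions}

We show that they cannot.
\begin{itemize}
\item \emph{A linear lower bound with exact scores.} A small constant R\'enyi error requires more than $d/8$ score evaluations, and so does exact sampling. The sampler may be randomized and adaptive, may query any real point at any noise level, and receives answers of infinite precision.
\item \emph{A limit on the rate of convergence.} With $N\le d/8$ evaluations in expectation, the worst-case TV error is at least $\exp(-O(N\log N))$. This holds however the order of the scheme grows.
\item \emph{A matching algorithm, and a separation.} A solver of logarithmic order achieves $\ph\le(1+\varepsilon)p_1$ everywhere with $\widetilde O(d)$ score evaluations. Given Jacobians as well, it needs only $\widetilde O(d^{3/4})$ evaluations.
\end{itemize}
Hence the complexity of sampling from exact scores in R\'enyi divergence is $\widetilde\Theta(d)$. To our knowledge, these are the first lower bounds for samplers promised an exact oracle that are linear in $d$ or that grow with the accuracy.

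\subsection{Other related work}

Hiding a direction orthogonal to all queries goes back to \citet{nemirovski1983}. Lower bounds with exact real answers are known for matrix-vector products \citep{braverman2020} and for log-concave sampling \citep{chewi2023}. \citet{kou2026} study the number of parallel rounds in diffusion sampling. Our lower bound uses heat polynomials \citep{rosenbloom1959} and the interpolation scheme of \citet{kergin1980}.

The algorithm draws on several sources. Its inner loop is the collocation method of \citet{lee2018}, as used for diffusions by \citet{li2025} and \citet{gatmiry2026}. Analyticity through complex reweighting of the posterior is studied by \citet{gao2026}. Adaptive subdivision driven by the posterior covariance is due to \citet{chen2026b} and \citet{wang2026}, and the latter also randomize their tests. The integrated covariance bound is that of \citet{benton2024}. What we add is a set of tests that certify a step deterministically, which leads to a pointwise bound on the output density.

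\section{Preliminaries}

\paragraph{The forward process.}
We write $X_\sigma=X_0+\sigma Z$ and $s^\star_\sigma=\nabla\log p_\sigma$. The variance-preserving process of \citet{li2025} is $X_\sigma/\sqrt{1+\sigma^2}$, so the two score oracles are equivalent.

\paragraph{The posterior and Tweedie's formula.}
Let $\E_{x,\sigma}$ denote expectation given $X_\sigma=x$, under which $Z=(x-X_0)/\sigma$. Then
\begin{equation}\label{eq:tweedie}
\Zb:=\E_{x,\sigma}Z=-\sigma s^\star_\sigma(x),\qquad
\mu(x,\sigma):=\E_{x,\sigma}X_0=x-\sigma\Zb,\qquad
\Sigma:=\mathsf{Cov}_{x,\sigma}(Z)=I+\sigma^2\nabla s^\star_\sigma(x).
\end{equation}

\paragraph{The probability flow ODE.}
The densities $p_\sigma$ are transported into one another by
\begin{equation}\label{eq:ode}
\frac{\mathrm dx}{\mathrm d\sigma}=\Zb,\qquad\text{or equivalently}\qquad
\frac{\mathrm d(x/\sigma)}{\mathrm d(1/\sigma)}=\mu(x,\sigma).
\end{equation}

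\paragraph{Notation.}
For $\alpha>1$, the R\'enyi divergence is $\mathsf D_\alpha(\ph\,\|\,p)=\frac1{\alpha-1}\log\int\ph^{\,\alpha}p^{1-\alpha}$. We use $\|\cdot\|$ for Euclidean and spectral norms. The letter $C$ denotes universal constants that may change from line to line, and $\widetilde O$ hides logarithmic factors.

\section{Algorithm}\label{sec:alg}

This section describes the sampler that attains our upper bounds. Given $R\ge1$ with $\E\|X_0\|^2\le R^2$ and a tolerance $\varepsilon\in(0,1)$, set
\[
K=\lceil C_0\log(2dR/\varepsilon)\rceil,\qquad D=dK,\qquad M=\lceil\log_2(100DR/\varepsilon)\rceil,
\]
where $C_0$ is a large constant. A step of size $h$, always a power of $1/2$, lowers the noise level from $\sigma$ to $\sigma'=2^{-h}\sigma$. We associate with it the number $a=K^3h$. Let $h_0$ and $h_1$ be the largest sizes with $a\le D^{-1}$ and $a\le D^{-3/4}$, respectively.

\paragraph{A higher-order step.}
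Fix the current state $(x,\sigma)$, and write a point at level $\sigma/(1+s)$ as
\[
x(s,\delta)=\mu(x,\sigma)+\frac{\sigma}{1+s}(\Zb+\delta).
\]
In these coordinates \eqref{eq:ode} reads
\[
\delta'(s)=V(s,\delta(s)),\quad\delta(0)=0,\qquad
V(s,\delta):=\frac1\sigma\Big[\mu\Big(x(s,\delta),\frac\sigma{1+s}\Big)-\mu(x,\sigma)\Big].
\]
Let $s_1,\dots,s_K$ be the Chebyshev nodes of $[0,\bar s]$, where $\bar s=2^h-1$, and let $\psi_1,\dots,\psi_K$ be their Lagrange basis. Starting from $\delta^{(0)}=0$, perform $K$ refinements
\begin{equation}\label{eq:picard}
\delta^{(l+1)}(s)=\sum_{j=1}^K\Big(\int_0^s\psi_j\Big)V\big(s_j,\delta^{(l)}(s_j)\big).
\end{equation}
The new state is $x(\bar s,\delta^{(K)}(\bar s))$ plus a uniform draw from the ball of radius $\sigma'e^{-K/2}$.

\paragraph{Checks.}
A run consists of $M$ epochs, each of which halves the noise level. It is abandoned if any of the following fails, where $(x_*,\sigma_*)$ is the state at the start of the current epoch.
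\begin{enumerate}
\item[(i)] The initial state satisfies $\|x\|\le3\sqrt D\,\sigma$.
\item[(ii)] At the start of each epoch, $\E_{x_*,2\sigma_*}\|x_*-X_0\|^2\le30D\sigma_*^2$.
\item[(iii)] After each step, $\|x-x_*\|\le3\sqrt D\,\sigma_*$.
\end{enumerate}
By \eqref{eq:tweedie}, check (ii) needs one Jacobian. We allow an additive error of $D\sigma_*^2$ in it, so finite differences with $d+1$ score evaluations also suffice.

\paragraph{Longer steps from Jacobians.}
At the state $(x,\sigma)$, define
\[
U=\Zb-Z,\qquad G_1=\|Z\|^2-\E_{x,\sigma}\|Z\|^2,\qquad G_2=\ip{\Zb}{U},\qquad \Psi_i(t)=\log\E_{x,\sigma}e^{tG_i}.
\]
Tilting the posterior by $e^{tG_1}$ changes the level to $\sigma/\sqrt{1-2t}$, and tilting it by $e^{tG_2}$ moves the point to $x+t\sigma\Zb$. Five evaluations of the score and its Jacobian therefore give $b_i=a(\Psi_i'(a)-\Psi_i'(-a))$ and
\begin{equation}\label{eq:test}
\mathsf T_a(x,\sigma)=\max\Big\{\frac{b_1}{4K},\ \frac{b_2}{4K},\ a^2D\|\Sigma\|\Big\}.
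\end{equation}
A proposed step \emph{passes} if $\mathsf T_a$ is at most a fresh uniform draw from $[1,2]$.

\paragraph{Algorithm description.}
\begin{itemize}
\item \textbf{Initialization.} Draw $\upsilon$ uniformly from $[0,1]$, set $\sigma=2^{M-\upsilon}$, and draw $x\sim\mathcal N(0,\sigma^2I)$.
\item \textbf{Updates with scores only.} Take steps of size $h_0$ until $\sigma=2^{-\upsilon}$.
\item \textbf{Updates with Jacobians.} Propose steps of size $h_1$ instead. Take a proposed step if it has size $h_0$ or passes. Otherwise replace it by its two halves, and treat these in turn in the same way.
\item \textbf{Output.} If the run is abandoned, start again. Otherwise add $\mathcal N(0,(1-\sigma^2)I)$ noise and return the result.
\end{itemize}

\section{Main theory}

\subsection{Assumptions}

\begin{assumption}[Data]
The data distribution belongs to $\mathcal D(R)=\{\Pdata:\E\|X_0\|^2\le R^2\}$, and the target is $p_1$.
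\end{assumption}

\begin{assumption}[Samplers]
A sampler is a randomized measurable procedure that knows $d$ and $R$. It learns about $\Pdata$ only by adaptively choosing pairs $(x,\sigma)\in\R^d\times(0,\infty)$ and receiving $s^\star_\sigma(x)$ exactly. Its \emph{cost} is the supremum over $\mathcal D(R)$ of its expected number of evaluations.
\end{assumption}

This model includes Runge--Kutta, multistep and collocation methods of all orders, stochastic solvers, and rejection schemes. The only exception to it below is Theorem~\ref{thm:upper}(b), where an evaluation also returns $\nabla s^\star_\sigma(x)$.

\subsection{Lower bounds}

Our main theorem says that a sampler which uses few evaluations must sometimes land where the target has almost no mass.

\begin{theorem}\label{thm:lower}
There are universal constants $C_1\ge1$ and $d_0$ with the following property. Let $d\ge m\ge d_0$ be integers, let $10\sqrt m\le w\le m$, and let $R\ge2w$. Suppose that a sampler has cost at most $m/8$ and satisfies $\TV(\ph,p_1)\le1/4$ throughout $\mathcal D(R)$. Then there are $\Pdata\in\mathcal D(R)$ and a set $\mathcal B$ such that
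\[
\ph(\mathcal B)\ge m^{-C_1m}\qquad\text{and}\qquad p_1(\mathcal B)\le e^{-w^2/8}.
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Let $d$ be sufficiently large, and let $R^2\ge C_2\,d\log d$ for a sufficiently large constant $C_2$.
\begin{enumerate}
\item[(a)] Fix $\alpha>1$, on which $C_2$ and the threshold for $d$ may depend. A sampler with $\mathsf D_\alpha(\ph\,\|\,p_1)\le1/8$ throughout $\mathcal D(R)$ has cost greater than $d/8$. In particular, so does every exact sampler.
\item[(b)] For $\varepsilon$ below a universal constant, a sampler with $\TV(\ph,p_1)\le\varepsilon$ throughout $\mathcal D(R)$ has cost at least
\[
C^{-1}\min\Big\{d,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Pinsker's inequality gives $\TV\le1/4$. Suppose that the cost is at most $d/8$, and apply Theorem~\ref{thm:lower} with $m=d$ and $w^2=\frac{16\alpha}{\alpha-1}C_1d\log d$. By H\"older's inequality,
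\[
\mathsf D_\alpha(\ph\,\|\,p_1)\ge\frac\alpha{\alpha-1}\log\ph(\mathcal B)-\log p_1(\mathcal B)\ge C_1d\log d,
\]
which is a contradiction.

(b) Let $m\le d$ be the largest integer with $m^{-C_1m}>2\varepsilon$, and take $w^2=16C_1m\log m$. A cost of at most $m/8$ would give $\TV\ge m^{-C_1m}-m^{-2C_1m}>\varepsilon$.
\end{proof}

\subsection{Convergence guarantees}

\begin{theorem}\label{thm:upper}
For all $d\ge1$, $R\ge1$, $\varepsilon\in(0,1)$ and $\Pdata\in\mathcal D(R)$, the algorithm of Section~\ref{sec:alg} satisfies
\[
\ph(x)\le(1+\varepsilon)\,p_1(x)\qquad\text{for all }x\in\R^d.
\]
Its expected number of evaluations is
\begin{enumerate}
\item[(a)] $O\big(d\log^7(2dR/\varepsilon)\big)$ with scores only;
\item[(b)] $O\big(d^{3/4}\log^7(2dR/\varepsilon)\big)$ with scores and Jacobians.
\end{enumerate}
\end{theorem}

The pointwise bound implies $\mathsf D_\alpha(\ph\,\|\,p_1)\le\varepsilon$ for every $\alpha>1$. For small constant accuracy and $C_2d\log d\le R^2\le\mathrm{poly}(d)$, the picture with exact oracles is as follows.
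\begin{center}
\begin{tabular}{llll}
\hline
Error measure & Oracle & Evaluations & Source\\ \hline
TV & score & $\widetilde O(\sqrt d)$ & \citet[Theorem 1.1]{chen2026b}\\
R\'enyi & score & $\widetilde\Theta(d)$ & Corollary~\ref{cor:lower}(a), Theorem~\ref{thm:upper}(a)\\
R\'enyi & score and Jacobian & $\widetilde O(d^{3/4})$ & Theorem~\ref{thm:upper}(b)\\ \hline
\end{tabular}
\end{center}

\begin{remark}
The event in Theorem~\ref{thm:lower} may be exponentially rare, so there is no conflict with the $\widetilde O(\sqrt d)$ samplers. The theorem shows that neither a sharper analysis of them nor a correction step of comparable cost can give a R\'enyi guarantee.
\end{remark}

\section{Main analysis}

This section proves Theorem~\ref{thm:lower}; Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. We may assume $m=d$. Indeed, a distribution on $\R^m$ can be padded with zeros, and the additional coordinates of its score are known. Throughout, $d$ is sufficiently large.

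\subsection{Additional notation}

Set
\[
n=d^2,\qquad L=d^4,\qquad\Lambda=d^{20},\qquad\tau=\Lambda^{-8}.
\]
We record a query $(x,\sigma)$ as $q=(\xi,\theta)$, where $\theta=1/(1+\sigma^2)$ and $\xi=\theta x$. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and write $\phi(x,y)=\varphi_1(x-y)$. The \emph{transform} of a function $f$ is
\[
F(\xi,\theta)=\frac{(f*\varphi_{\sigma^2})(x)}{\varphi_{1+\sigma^2}(x)}.
\]
The transform of $\phi(\cdot,y)$ is $E_y(\xi,\theta)=\exp(\ip\xi y-\theta\|y\|^2/2)$. We call $(F(q),\nabla_\xi F(q))$ the \emph{jet} of $F$ at $q$. If $\Pdata\propto f$, then
\begin{equation}\label{eq:jet}
s^\star_\sigma(x)=-\xi+\theta\,\nabla_\xi F(q)/F(q).
\end{equation}
Thus the answer to a query depends only on the jet, and does not change when the jet is multiplied by a positive number.

For a polynomial $P=\sum_\beta p_\beta\xi^\beta$ on $\R^d$, we use the rotation-invariant Fock norm
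\[
\|P\|^2=\sum_\beta p_\beta^2\,\beta!\,\Lambda^{2|\beta|}.
\]
Let $\mathcal P_n$ be the Euclidean space of polynomials of degree at most $n$ with this norm.

\subsection{Preliminary facts}

The construction rests on a way to open a gap in any distribution. For a unit vector $u$ and a point $y$, let
\[
z=\ip uy,\qquad r=\sqrt{z^2+w^2},\qquad y_\pm=y+(\pm r-z)u,\qquad\lambda_\pm=\frac{r\pm z}{2r}.
\]
To \emph{split} $y$ along $u$ is to replace it by $y_+$ and $y_-$ with probabilities $\lambda_+$ and $\lambda_-$. Both points are at distance at least $w$ from the hyperplane $u^\perp$. Write $\phi^u(x,y)=\sum_\pm\lambda_\pm\phi(x,y_\pm)$.

\begin{lemma}\label{lem:split}
The transform of $\phi^u(\cdot,y)$ is
\[
e^{-\theta w^2/2}E_y(\xi,\theta)\Big(1+\sum_{l\ge2}\ip u\xi^{\,l}\,k_l(z)\Big),
\]
where $k_l$ is a polynomial whose coefficients have absolute sum at most $(3w)^l/l!$.
\end{lemma}

\begin{proof}
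Put $\zeta=\ip u\xi$. Since $\|y_\pm\|^2=\|y\|^2+w^2$, the transform is $e^{-\theta w^2/2}E_y$ times
\[
e^{-\zeta z}\Big(\cosh(\zeta r)+z\,\frac{\sinh(\zeta r)}r\Big).
\]
This is a power series in $\zeta$, $z$ and $r^2=z^2+w^2$. As a series in $\zeta$, it has constant term $1$ and no linear term. Replacing $e^{-\zeta z}$ by $e^{\zeta z}$ and setting $z=1$ shows that the coefficient sums are dominated by the Taylor coefficients of $\exp(\zeta(1+\sqrt{1+w^2}))$.
\end{proof}

By \eqref{eq:jet}, splitting leaves the whole score vector unchanged on $u^\perp$, at every noise level. Since fewer than $d$ queries always lie in a hyperplane, this suggests a linear lower bound. It does not yet prove one. The direction $u$ must be fixed in advance, random real queries lie in $u^\perp$ with probability zero, and an exact answer can reveal any misalignment. We will add a random perturbation to the target that absorbs the misalignment exactly, and then use the next lemma, proved in Appendix~\ref{app:adaptive}.

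\begin{lemma}\label{lem:adaptive}
Consider two $\R^{d+1}$-valued Gaussian processes indexed by queries. Call a list of queries \emph{close} if the values of the two processes on it have the laws of
\[
b+Ag\qquad\text{and}\qquad b+A\big((I+T)g+h\big),
\]
where $g$ is standard Gaussian and $\|T\|,\|h\|\le d^{-10}$. Let $\Prob_0$ and $\Prob_1$ be the corresponding laws of the transcript, including the random seed, of an adaptive procedure with at most $d/2$ queries. There is an event $\mathcal W$, not depending on the second process, such that $\Prob_0(\mathcal W)\ge1-1/d$ and, for every event $\mathcal E$,
\[
\Prob_1(\mathcal E)\ge\tfrac12\,\Prob_0\big(\mathcal E\cap\mathcal W\cap\{\text{the list of queries is close}\}\big).
\]
\end{lemma}

\subsection{Main steps for proving Theorem~\ref{thm:lower}}

\paragraph{Step 1: constructing the reference targets.}
Let $\mathcal C$ consist of the origin, which forms shell $0$, and the points $\pm jLe_1,\dots,\pm jLe_d$, which form shell $j$ for $1\le j\le n$. Here $e_1,\dots,e_d$ is the standard basis. Thus $|\mathcal C|\le3d^3$, and $\|c\|\le d^6$ for $c\in\mathcal C$. Set
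\[
a_c=e^{-\|c\|^2},\qquad P_c=1+d^{-4}g_c,\qquad\Gamma(x)=\big(\|x\|/d^{10}\big)^{2n},
\]
where the $g_c$ are independent standard Gaussian vectors in $\mathcal P_n$. Define
\begin{equation}\label{eq:f0}
f_0(x)=\sum_{c\in\mathcal C}a_c\Big[\big(P_c(\partial_y)+\Gamma(x)\big)\phi(x,y)\Big]_{y=c}.
\end{equation}
The polynomials $P_c$ supply the random perturbation, and $\Gamma$ keeps the tails positive. The outer shells carry negligible mass. Their purpose is to control the answers to distant queries.

\paragraph{Step 2: constructing the alternatives.}
Fix a set of at most $(C/\tau)^{2d}$ two-dimensional subspaces with the following property: for every two-dimensional subspace, some member $\Pi$ has all its unit vectors within $\tau$ of that subspace. A net of orthonormal pairs provides such a set. Let $\Omega$ be the set of pairs $\omega=(\Pi,j^\star)$ with $\Pi$ in this set and $j^\star\in\{1,\dots,n-1\}$. Then $|\Omega|\le d^{Cd}$.

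Given $\omega$, choose for each $c$ a unit vector $u_c\in\Pi$ orthogonal to $c$. Call $c$ \emph{split} if its shell is at most $j^\star$. Define $f_\omega$ as in \eqref{eq:f0}, with $\phi^{u_c}$ in place of $\phi$ for every split $c$.

Call $g=(g_c)$ \emph{good} if all its coordinates in the normalized monomial basis are at most $d^2$ in absolute value. There are at most $d^{Cd}$ coordinates, so $g$ is good with probability at least $1-e^{-d^3}$. Let $\mathcal B=\{x:\|x\|\le2\sqrt d\}$. The next lemma is proved in Appendix~\ref{app:valid}.

\begin{lemma}\label{lem:valid}
If $g$ is good, then $f_0$ and all $f_\omega$ are positive, and their normalizations belong to $\mathcal D(2w)$. Moreover, $p_1(\mathcal B)\ge0.99$ when $\Pdata\propto f_0$, and $p_1(\mathcal B)\le e^{-w^2/8}$ when $\Pdata\propto f_\omega$.
\end{lemma}

\paragraph{Step 3: hiding the gap from a list of queries.}
For $q=(\xi,\theta)$, put $\kappa(q)=\|\xi\|_\infty/(L(2+\theta))$. This number locates the shell that dominates at $q$, because
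\begin{equation}\label{eq:shell}
\max_{c\text{ in shell }j}\log\big(a_cE_c(q)\big)=L^2(1+\theta/2)\big(\kappa(q)^2-(j-\kappa(q))^2\big).
\end{equation}
Consider a list $q_1,\dots,q_N$ with $N\le d/2$, and let $\mathcal V=\mathrm{span}(\xi_1,\dots,\xi_N)$. Say that the list \emph{misses} $\omega$ if
\begin{equation}\label{eq:miss}
\|\mathrm{proj}_{\mathcal V}u\|\le\tau\ \text{ for all unit }u\in\Pi,\qquad|\kappa(q_i)-j^\star|\ge2\ \text{ for all }i.
\end{equation}
Every such list misses some $\omega\in\Omega$. Indeed, $\mathcal V^\perp$ contains a two-dimensional subspace, and each query excludes at most four values of $j^\star$.

Let $F_0$ and $F_\omega$ be the transforms of $f_0$ and $f_\omega$. Let $\mathsf J_0(q)$ be the jet of $F_0$ at $q$. Let $\mathsf J_\omega(q)$ be the jet of $F_\omega$ at $q$, multiplied by $e^{\theta w^2/2}$ if $\kappa(q)\le j^\star$. Both are affine in $g$, and hence are Gaussian processes. The following lemma is the core of the argument; its proof is in Appendix~\ref{app:key}.

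\begin{lemma}\label{lem:key}
If a list of at most $d/2$ queries misses $\omega$, then it is close for $\mathsf J_0$ and $\mathsf J_\omega$.
\end{lemma}

\paragraph{Step 4: putting the pieces together.}
Run the sampler for at most $d/2$ queries, with answers computed from $\mathsf J_0$ or $\mathsf J_\omega$ through \eqref{eq:jet}. Answer $0$ if the denominator vanishes. Denote the resulting laws by $\Prob_0$ and $\Prob_\omega$. For good $g$, the answers are the exact scores of $f_0$ and $f_\omega$.

Let $\mathcal E$ be the event that the sampler stops within this budget and returns a point of $\mathcal B$. For good $g$ and $\Pdata\propto f_0$, Markov's inequality bounds the probability of exceeding the budget by $1/4$. The accuracy assumption and Lemma~\ref{lem:valid} give $\ph(\mathcal B)\ge0.74$. Hence $\Prob_0(\mathcal E\cap\mathcal W)\ge0.4$. Since every list misses some $\omega$, Lemmas~\ref{lem:adaptive} and~\ref{lem:key} yield
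\[
\sum_{\omega\in\Omega}\Prob_\omega(\mathcal E)\ge\tfrac12\,\Prob_0(\mathcal E\cap\mathcal W)\ge0.2.
\]
For some $\omega$, therefore,
\[
\Prob_\omega(\mathcal E,\ g\text{ is good})\ge0.2\,d^{-Cd}-e^{-d^3}\ge d^{-C_1d}.
\]
It follows that there is a good $g$ for which $\ph(\mathcal B)\ge d^{-C_1d}$ when $\Pdata\propto f_\omega$. Lemma~\ref{lem:valid} bounds $p_1(\mathcal B)$ for this target and completes the proof. \qed

\section{Discussion and future directions}

Scores on a hyperplane cannot tell whether the hyperplane runs through the data or through a gap between two modes. The two situations differ in the posterior variance across the hyperplane, which a Jacobian reveals at once. This is why higher-order approximation from scores stops at linear dimension dependence in R\'enyi divergence, while second-order information goes further.

Three questions are not settled here. First, we do not determine the TV complexity at every accuracy: Corollary~\ref{cor:lower}(b) exceeds $\sqrt d$ only when $\log(1/\varepsilon)$ is at least of order $\sqrt d\log d$. Second, the exponent $3/4$ in Theorem~\ref{thm:upper}(b) is enough for the separation, but we do not claim that it is optimal. Third, our hard distributions have Gaussian tails, and the proof does not cover the smaller class of boundedly supported data.

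\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Fix a list that misses $\omega$. Call $q_i$ \emph{inner} if $\kappa(q_i)\le j^\star-2$, and \emph{outer} otherwise. Inner queries satisfy $\|\xi_i\|\le3d^{13/2}$, and outer queries satisfy $\|\xi_i\|\ge d^4$. Put $M_i=\max_ca_cE_c(q_i)$, and let $B_i\subset\mathbb C^{d+1}$ be the ball of radius $d^{-13}$ about $q_i$. On $B_i$, each $|E_c|$ is within a factor $2$ of $E_c(q_i)$. The balls of an inner and an outer query are disjoint.

Regard $P=(P_c)$ as a variable in $\mathcal P_n^{\mathcal C}$. We will show that, on the list, splitting has the same effect as a small affine change of $P$.

\paragraph{Computing the transforms.}
For a polynomial $Q$, define
\[
\cH_cQ(\xi,\theta)=(e^{-\theta\Delta/2}Q)(\xi-\theta c).
\]
Since $E_{c+\eta}=E_c\exp(\ip{\xi-\theta c}\eta-\theta\|\eta\|^2/2)$, we have $Q(\partial_y)E_y|_{y=c}=E_c\cH_cQ$. By Bayes' rule, the transform of $\Gamma\,\phi(\cdot,y)$ is $E_y\Gamma_y$, where $\Gamma_y$ is the polynomial $\E\,\Gamma(\xi+(1-\theta)y+\sqrt{1-\theta}\,Z)$. Therefore
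\[
F_0=\sum_ca_cE_c\,(\cH_cP_c+\Gamma_c).
\]
Let $c$ be split, and write $u=u_c$ and $\zeta=\ip u\xi$. As $u\perp c$, we have $z=\ip u\eta$ and $c_\pm=c\pm wu$. Multiplying the exponential above by $z$ amounts to applying $\partial_u$ to $Q$. By Lemma~\ref{lem:split}, the contribution of $c$ to $e^{\theta w^2/2}F_\omega$ is
\begin{equation}\label{eq:splitterm}
a_cE_c\Big(\cH_cP_c+\sum_{l\ge2}\zeta^l\,\cH_c[k_l(\partial_u)P_c]+\frac12\sum_\pm e^{\pm w\zeta}\,\Gamma_{c\pm wu}\Big).
\end{equation}

We record two bounds for complex $(\xi,\theta)$ with $|\theta|\le2$. The identity $\cH_cQ=\E\,Q(\xi-\theta c+\mathrm i\sqrt\theta Z)$ gives $|\cH_c\xi^\beta|\le(\|\xi\|+3d^6)^{|\beta|}$ for $|\beta|\le3n$. Hence, for $Q$ homogeneous of degree $k\le3n$ and for $\|y\|\le2d^6$,
\begin{equation}\label{eq:size}
|\cH_cQ|\le\Big(\frac{\sqrt d\,(\|\xi\|+3d^6)}\Lambda\Big)^k\|Q\|,\qquad
|\Gamma_y|\le\Big(\frac{\|\xi\|+d^7}{d^{10}}\Big)^{2n}.
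\end{equation}
On the ball of an inner query, both bases are at most $1/4$.

\paragraph{Multiplying by polynomials.}
For each $c$, choose a unit vector $e$ orthogonal to $c$ and to $\mathcal V$, and put $\xi_e=\ip e\xi$. For polynomials in $(\xi,\theta)$, write $F\equiv G$ if $\xi_e^2$ divides $F-G$. In that case $F$ and $G$ have the same jets on the list.

In orthonormal coordinates $(\xi',\xi_e)$, define a linear map $\Theta$ by
\[
\Theta\big(Q(\xi')\,\xi_e^k\big)=-\frac{Q(\xi')\,\xi_e^{k+2}}{k^*},\qquad
k^*=\begin{cases}k+1,&k\text{ even},\\k+2,&k\text{ odd}.\end{cases}
\]
Modulo $\xi_e^2$, the operator $e^{-\theta\partial_e^2/2}$ sends $\xi_e^{2l}$ to $(2l-1)!!\,(-\theta)^l$ and $\xi_e^{2l+1}$ to $(2l+1)!!\,(-\theta)^l\xi_e$. Consequently $\cH_c[\Theta Q]\equiv\theta\,\cH_cQ$. We also have
\[
\cH_c[\ip v\cdot\,Q]=\ip v{\xi-\theta c}\,\cH_cQ-\theta\,\cH_c[\partial_vQ].
\]
Setting $X_vQ=\ip v\cdot\,Q+\Theta(\partial_vQ+\ip vc\,Q)$, we obtain
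\begin{equation}\label{eq:module}
\cH_c[\Theta Q]\equiv\theta\,\cH_cQ,\qquad\cH_c[X_vQ]\equiv\ip v\xi\,\cH_cQ\qquad(v\in\R^d).
\end{equation}
Both operators raise the degree by at most two. On polynomials of degree at most $3n$, multiplication by $\ip v\cdot$ has norm at most $\|v\|\Lambda\sqrt{3n+1}$, the operator $\partial_v$ has norm at most $\|v\|\sqrt{3n}/\Lambda\le\|v\|$, and $\|\Theta\|\le2\Lambda^2$. So $\|\Theta\|\le\Lambda^3$ and $\|X_v\|\le\Lambda^3\|v\|$ there.

\paragraph{Absorbing the misalignment.}
Let $c$ be split and $v=\mathrm{proj}_{\mathcal V}u$, so that $\|v\|\le\tau$. The function $\ip{u-v}\xi$ vanishes on the list. The jets of \eqref{eq:splitterm} on the list are therefore unchanged if $\zeta^l$ is replaced by
\begin{equation}\label{eq:replace}
\ip v\xi^{\,l}+l\,\ip{u-v}\xi\,\ip v\xi^{\,l-1}.
\end{equation}
By \eqref{eq:module}, the terms with $2\le l\le n$ then have the same jets as $a_cE_c\cH_c[S_cP_c]$, where
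\[
S_c=\sum_{l=2}^n\big(X_v^l+lX_{u-v}X_v^{l-1}\big)k_l(\partial_u),\qquad
\|S_c\|\le\sum_{l\ge2}(l+1)\tau^{l-1}(3w\Lambda^3)^l\le\Lambda^{-1}.
\]
Let $T_cP_c$ be the part of $S_cP_c$ of degree at most $n$. We claim that $\mathsf J_\omega$ agrees on the list with the jets of
\begin{equation}\label{eq:decomp}
F_0+\sum_{c\text{ split}}a_cE_c\cH_c[T_cP_c]+\mathcal R_0+\mathcal R_1[P].
\end{equation}
Here $\mathcal R_0$ and $\mathcal R_1[P]$ are holomorphic on $\bigcup_iB_i$, the first does not depend on $P$, the second is linear in $P$, and on $B_i$
\begin{equation}\label{eq:rem}
|\mathcal R_0|\le\delta_iM_i,\qquad|\mathcal R_1[P]|\le\delta_iM_i\|P\|,\qquad\delta_i:=2^{-n/2}(1+\|\xi_i\|)^{-d}.
\end{equation}

On inner balls, we take the remainder to be the sum of the following four kinds of terms:
\begin{itemize}
\item the terms coming from $(S_c-T_c)P_c$, all of whose monomials have degree above $n$;
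\item the terms with $l>n$ in \eqref{eq:splitterm}, after the replacement \eqref{eq:replace};
\item the difference of the $\Gamma$ terms of each split center;
\item the contributions of the unsplit centers to $F_0$, multiplied by $e^{\theta w^2/2}-1$.
\end{itemize}
On such a ball, $|\ip v\xi|\le\tau d^7$, $|\ip{u-v}\xi|\le1$ and $|w\zeta|\le1$. By \eqref{eq:size}, each center contributes at most $C4^{-n}M_i$ to the first three kinds, with a factor $\|P_c\|$ for the first two. For an unsplit center, \eqref{eq:shell} gives $a_cE_c(q_i)\le e^{-L^2}M_i$, which outweighs the factor $e^{w^2}$. Since $Cd^34^{-n}\le\delta_i$, the bound \eqref{eq:rem} follows.

On outer balls, we take the remainder to be $F_\omega$ minus the first two terms of \eqref{eq:decomp}. Only split centers contribute. Comparing their shells with shell $j^\star+1$ in \eqref{eq:shell}, and using $2(\kappa-j^\star)-1\ge\kappa/n$ for $\kappa\ge j^\star+2$, gives
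\[
a_cE_c(q_i)\le e^{-L^2\kappa(q_i)/n}M_i\le e^{-d^{3/2}\|\xi_i\|/3}M_i.
\]
By \eqref{eq:splitterm}, \eqref{eq:size} and Lemma~\ref{lem:split}, the remaining factor in each term is at most $Ce^{3w(\|\xi_i\|+1)}(2+\|\xi_i\|)^{2n}$, times $\|P_c\|$ for the linear terms. As $w\le d$ and $\|\xi_i\|\ge d^4$, the total is at most $e^{-\|\xi_i\|}M_i\le\delta_iM_i$, again with a factor $\|P\|$ for the linear part. This proves the claim.

\paragraph{Interpolating the remainder.}
Let $\mathcal R$ be holomorphic on $\bigcup_iB_i$ and real at real points, with $|\mathcal R|\le\delta_iM_i$ on $B_i$. We construct $H\in\mathcal P_n^{\mathcal C}$, linearly in $\mathcal R$, such that $\|H\|\le\Lambda^{-1}$ and $\sum_ca_cE_c\cH_cH_c$ has the jets of $\mathcal R$ on the list. The queries may be arbitrarily close together or far apart.

Choose smooth functions $\widetilde\chi_i$ on $\R^{d+1}$ that equal $1$ near $q_i$, are supported within distance $d^{-13}/2$ of it, and satisfy $|\partial^\gamma\widetilde\chi_i|\le d^{C|\gamma|}$ for $|\gamma|\le d$. Convolving the indicator of a small cube with $d$ narrow mollifiers gives such functions. Put $\chi_i=\widetilde\chi_i\prod_{l<i}(1-\widetilde\chi_l)$. Then $\sum_i\chi_i=1$ near every query, so it suffices to match each $\chi_i\mathcal R$.

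Fix $i$, let $c$ attain $M_i$, and set
\[
W(q)=\prod_{l:\,\|q_l-q_i\|\ge1}\Big(1-\frac{\ip{q-q_i}{q_l-q_i}}{\|q_l-q_i\|^2}\Big)^2,\qquad
Y=\frac{\chi_i\mathcal R}{a_cE_cW}.
\]
On $B_i$ we have $|W|\ge1/2$. By Cauchy's estimates, $Y$ extends by zero to a smooth function with $|\partial^\gamma Y|\le\delta_id^{C(1+|\gamma|)}$ for $|\gamma|\le d$.

List twice each query at distance less than $1$ from $q_i$. At the first listed point $q'$, write
\[
Y(q)=Y(q')+\sum_k(q-q')_kY_k(q),\qquad Y_k(q)=\int_0^1\partial_kY\big(q'+t(q-q')\big)\,\mathrm dt.
\]
Expand every $Y_k$ in the same way at the next listed point, and continue through the list. The final remainder vanishes to second order at each listed point. There are at most $d$ rounds, and each increases the number of terms and the derivative bounds by a factor of at most $d^C$. We obtain a polynomial $Q$ with the jets of $Y$ at the listed points, whose coefficients in powers of $q-q_i$ have absolute sum at most $\delta_id^{Cd}$.

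Now $a_cE_cQW$ and $\chi_i\mathcal R$ have the same jets at all queries, since at the unlisted ones both jets vanish. The polynomial $QW$ has degree at most $2N\le d$. Expanded about the origin, its coefficients have absolute sum at most
\[
\delta_id^{Cd}(2+\|\xi_i\|)^d\le2^{-n/2}d^{Cd}.
\]
In each of its monomials, substitute $X_{e_k}$ for $\xi_k$ and $\Theta$ for $\theta$, in a fixed order, and apply the resulting operator to the constant $1$. By \eqref{eq:module}, this gives a polynomial $H^{(i)}$ of degree at most $2d\le n$ with $\cH_cH^{(i)}\equiv QW$ and $\|H^{(i)}\|\le2^{-n/2}d^{Cd}\Lambda^{3d}$. Add $H^{(i)}$ to the component $H_c$. Since $n=d^2$, summing over $i$ gives $\|H\|\le\Lambda^{-1}$.

\paragraph{Conclusion.}
Write the jets of $F_0$ on the list as $b_0+A_0P$. Apply the interpolation to $\mathcal R_0$ and, by linearity, to $\mathcal R_1[P]$. By \eqref{eq:decomp}, the values of $\mathsf J_\omega$ on the list are
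\[
b_0+A_0(P+TP+H_0),\qquad\|T\|\le2/\Lambda,\quad\|H_0\|\le1/\Lambda,
\]
where $T$ and $H_0$ do not depend on $P$. Finally, substitute $P=\mathbf 1+d^{-4}g$, where $\|\mathbf 1\|\le2d^{3/2}$. This gives the form required in Lemma~\ref{lem:adaptive}, with $b=b_0+A_0\mathbf 1$, $A=d^{-4}A_0$ and $h=d^4(T\mathbf 1+H_0)$. \qed

\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:adaptive}}\label{app:adaptive}

For a fixed list with answer vector $y$, let $S=(y-b)^\top(AA^\top)^\dagger(y-b)$, where $b$ and $AA^\top$ are the mean and covariance under the first process. On a close list, the second covariance lies between $(1-3d^{-10})AA^\top$ and $(1+3d^{-10})AA^\top$. The difference of the means has Mahalanobis norm at most $d^{-10}$. The two laws thus have the same affine support, of dimension at most $d^2$, and their likelihood ratio is at least
\begin{equation}\label{eq:lr}
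\exp\big(-Cd^{-10}(d^2+S)\big).
\end{equation}

Now fix the seed of the procedure. Each query is a function of the earlier answers. Given those answers, the next answer has the same Gaussian conditional law as it would if the realized list had been fixed in advance. This has two consequences.

First, $S$ is the sum of the squared standardized innovations, so its mean under $\Prob_0$ is at most $d^2$. We take $\mathcal W=\{S\le d^3\}$. Second, prefixes of close lists are close. On transcripts with a close list, the adaptive likelihood ratio is therefore the product of the conditional ratios, which is the ratio for the realized list. By \eqref{eq:lr}, it is at least $1/2$ on $\mathcal W$. Integrating over transcripts and seeds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

Let $\widetilde\phi$ be $\phi$ or $\phi^{u_c}$. For complex $y$ with $\|y-c\|\le1/(C(d^7+\|x\|))$, the maps $y_\pm$ and $\lambda_\pm$ are holomorphic, with $\|y_\pm-c_\pm\|\le3\|y-c\|$ and $|\lambda_\pm|\le1$. So $|\widetilde\phi(x,y)|\le4\widetilde\phi(x,c)$ there.

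We have $\sqrt{\beta!}\le d^{|\beta|}$ for $|\beta|\le n$, and there are at most $d^k$ multi-indices of order $k$. For good $g$, Cauchy's estimates give
\[
\Big|\big[(P_c(\partial_y)-1)\widetilde\phi(x,y)\big]_{y=c}\Big|\le4d^{-2}\,\widetilde\phi(x,c)\sum_{k=0}^nt^k,\qquad t=\frac{d^3(d^7+\|x\|)}\Lambda.
\]
If $t\le1/2$, the sum is at most $2$. Otherwise $\|x\|\ge d^{16}$, and the sum is at most $(n+1)(2t)^n\le\Gamma(x)$. Each bracket in the definitions of $f_0$ and $f_\omega$ therefore equals
\[
\big(1+O(d^{-2})\big)\big(1+\Gamma(x)\big)\widetilde\phi(x,c),
\]
uniformly in $x$. This proves positivity.

The $\Gamma$ terms and the centers $c\ne0$ contribute at most $e^{-d^2}$ in total to the integral of $1+\|x\|^2$. Apart from them, and up to a factor $1+O(d^{-2})$, the function $f_0$ is the density of $\mathcal N(0,I)$, and $f_\omega$ is that of $\frac12\sum_\pm\mathcal N(\pm wu_0,I)$. The second moments are thus at most $2(d+w^2)\le4w^2$.

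After adding unit noise, the first target gives $\mathcal B$ mass $1-o(1)$. Projecting onto $u_0$ shows that the second gives it mass at most $2e^{-(w-2\sqrt d)^2/4}+2e^{-d^2}$. This is at most $e^{-w^2/8}$ because $10\sqrt d\le w\le d$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\rho=e^{-K/2}$, and let $\poly$ stand for any quantity bounded by $(dKR/\varepsilon)^C$. Taking $C_0$ large ensures that $M\le K$ and that each occurrence of $\poly\rho$ below is an arbitrarily small multiple of $\varepsilon$. A run has at most $\poly$ steps and tests.

For $\|x\|\le\poly$ and $1/4\le\sigma\le\poly$, Jensen's inequality gives
\[
\E_{x,\sigma}e^{\|Z\|^2/2}=\big(\E\,e^{-\|x-X_0\|^2/(2\sigma^2)}\big)^{-1}\le e^{\poly}.
\]
Posterior moments of bounded order, and hence derivatives of $\log p_\sigma$ of bounded order, are thus at most $\poly$ in this range. This justifies the finite differences in check (ii), and shows that $\mathsf T_a$ is $\poly$-Lipschitz in $x$. Checks (i) and (iii) keep the run in this range. The posterior reweights the prior by a decreasing function of $\|x-X_0\|$, so $\|\mu(x,\sigma)-x\|\le\|x\|+R$. The flow of \eqref{eq:ode} is therefore defined globally.

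\paragraph{Step 1: certifying the posterior.}
We claim that whenever a step is taken from $(x,\sigma)$,
\begin{equation}\label{eq:regular}
\E_{x,\sigma}e^{\|U\|/\sqrt D}\le C,\qquad\E_{x,\sigma}e^{a|G_i|}\le e^{CK}\quad(i=1,2),\qquad a^2D\|\Sigma\|\le C.
\end{equation}
Let $S=\|x_*-X_0\|^2/(8\sigma_*^2)$. Changing the posterior, we find
\begin{equation}\label{eq:radius}
\E_{x,\sigma}e^{\|Z\|^2/4}
=\frac{\E_{x_*,2\sigma_*}\exp\big(S-\|x-X_0\|^2/(4\sigma^2)\big)}{\E_{x_*,2\sigma_*}\exp\big(S-\|x-X_0\|^2/(2\sigma^2)\big)}\le e^{CD}.
\end{equation}
Indeed, $\sigma_*/2\le\sigma\le\sigma_*$, so the exponent in the numerator is at most $\|x-x_*\|^2/(4\sigma_*^2)\le CD$. The denominator is at least $e^{-CD}$ by Jensen's inequality and checks (ii) and (iii).

By Jensen's inequality again, \eqref{eq:radius} implies the first bound in \eqref{eq:regular}, and all three bounds when $a\le1/D$. A longer step has passed its test. Since $\Psi_i$ is convex with $\Psi_i(0)=\Psi_i'(0)=0$, we then have $\Psi_i(\pm a)\le b_i\le8K$ and $a^2D\|\Sigma\|\le2$. This proves \eqref{eq:regular}.

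\paragraph{Step 2: bounding the local error.}
The posterior at $(x(s,\delta),\sigma/(1+s))$ is the current posterior tilted by $e^f$, where
\[
f=-(s+s^2/2)G_1-s(1+s)G_2+(1+s)\ip\delta U.
\]
Thus $V(s,\delta)=\E_{x,\sigma}[Ue^f]/\E_{x,\sigma}[e^f]$. Consider complex $|s|\le c_0a/K$ and $\|\delta\|\le c_0/(K\sqrt D)$, for a small constant $c_0$. By \eqref{eq:regular} and the inequalities of H\"older and Jensen, $\E_{x,\sigma}e^{2|f|}\le1.1$. So $V$ is holomorphic in this region, and Cauchy--Schwarz gives
\[
\|V\|\le C\sqrt{\|\Sigma\|}\le\frac C{a\sqrt D}.
\]
By Cauchy's estimate, $V$ is $(CK/a)$-Lipschitz in $\delta$ on the ball of half the radius.

Since $h=a/K^3$, the exact solution is holomorphic for $|s|\le10h$ and stays in this smaller ball. The Lebesgue constant of the nodes is at most $K$. The iterates \eqref{eq:picard} therefore have norm at most $C/(K^2\sqrt D)$, and the iteration contracts by a factor $C/K\le1/9$. The interpolation error of $\delta'$ is at most $C9^{-K}\sup\|V\|$. Consequently, before the noise is added, \emph{every} step ends within $\sigma'\rho^2$ of the exact flow from its starting point.

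\paragraph{Step 3: controlling the density ratio.}
Fix $\upsilon$ and a level $\sigma$ of the finest grid. We claim that, on the event that a run arrives at this level, its state has a sub-probability density of at most
\begin{equation}\label{eq:dom}
(1+\varepsilon/4)\,p_\sigma.
\end{equation}

Fix a sequence of test outcomes that leads to this level in $N$ steps. Let $y_0,\dots,y_N$ be the states divided by their noise levels. In these coordinates, let $\bar p_k$ be the true densities and $\Phi_k$ the exact flow maps, so that $\det\nabla\Phi_k=\bar p_k/(\bar p_{k+1}\circ\Phi_k)$. Change variables to $y_N$ and $r_k=y_{k+1}-\Phi_k(y_k)$ for $k<N$. The joint density becomes
\[
\bar p_N(y_N)\cdot\frac{\varphi_1(y_0)}{\bar p_0(y_0)}\cdot\prod_k\frac{\bar p_{k+1}(y_{k+1}-r_k)}{\bar p_{k+1}(y_{k+1})},
\]
multiplied by the noise densities, the probabilities of the test outcomes, and the indicators of the checks. We bound these factors in turn.
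\begin{itemize}
\item By Jensen's inequality and check (i), $\varphi_1(y_0)/\bar p_0(y_0)\le\exp\big(3\sqrt DR/\bar\sigma+R^2/(2\bar\sigma^2)\big)\le1+\varepsilon/10$, where $\bar\sigma=2^{M-\upsilon}$.
\item By Step 2, the $k$th noise density is at most $(1+\rho)^d$ times the uniform density on $\{\|r_k\|\le\rho+\rho^2\}$. On this set, each ratio in the product is at most $e^{\poly\rho}$.
\item Since $\nabla_x\mu=\Sigma\succeq0$, the second form of \eqref{eq:ode} shows that $\Phi_k^{-1}$ is $1$-Lipschitz. Every $y_k$ is thus within $\poly\rho$ of the exact trajectory that ends at $y_N$. The probability of each test outcome is at most its probability on that trajectory plus $\poly\rho$.
\end{itemize}
Integrate out the $r_k$, and then sum over the sequences of outcomes. These sequences are leaves of a decision tree of depth at most $\poly$. For fixed $y_N$, the two weights at each node of the tree add up to at most $1+2\poly\rho$. The total is therefore at most $(1+\varepsilon/10)e^{\poly\rho}\bar p_N(y_N)$, which proves \eqref{eq:dom}.

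\paragraph{Step 4: bounding the probability of abandonment.}
Check (i) fails with probability at most $e^{-K}$. For the other checks, \eqref{eq:dom} allows us to compute under the true marginals, at the cost of a factor $2$.

For check (ii), let $\Psi(t)=\log\E_{x_*,\sigma_*}e^{t\|Z\|^2}$. The checked quantity is $\sigma_*^2\Psi'(3/8)\le16\sigma_*^2\Psi(7/16)$. Since $\E e^{\Psi(7/16)}=8^{d/2}$, it is at most $20D\sigma_*^2$ except with probability $e^{-K}$.

For check (iii), an exact trajectory moves by at most $\int_{\sigma_*/2}^{\sigma_*}\|\Zb\|\,\mathrm d\sigma$ during an epoch. By Jensen's inequality and $\E e^{\|Z\|^2/4}=2^{d/2}$, this is at most $\frac32\sqrt D\sigma_*$ except with probability $e^{-K}$. As in Step 3, the run is within $\poly\rho$ of the exact trajectory through its current state.

A union bound shows that a run is abandoned with probability at most $\poly e^{-K}\le\varepsilon/4$. Adding the final Gaussian noise preserves \eqref{eq:dom}, and hence
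\[
\ph\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,p_1\le(1+\varepsilon)p_1.
\]
With scores only, a run uses $O(MK^2/h_0+Md)=O(dK^7)$ evaluations. This proves part (a).

\paragraph{Step 5: counting the failed tests.}
Fix $a\le D^{-3/4}$, and let $x=X_\sigma$. By convexity, $b_i\le\Psi_i(2a)+\Psi_i(-2a)$. The right side is unchanged when a constant is added to $G_i$. Since $\E e^{\pm2a(\|Z\|^2-d)}\le C$, Markov's inequality gives $b_1\le4K$ except with probability $Ce^{-K}$.

To treat $b_2$, put $r=a^2D\le1$ and $X'=X_\sigma+\sigma\sqrt r\,Z'$, with $Z'$ a fresh standard Gaussian vector. Let $\Zb'=\E[Z\mid X']$. The vector $W=Z-Z'/\sqrt r$ has law $\mathcal N(0,(1+1/r)I)$ and is independent of $(X_0,X')$. Given $(X_\sigma,X')$, the law of $Z$ is still the posterior, and up to a constant
\[
G_2=-\ip{\Zb'}W+\ip{\Zb-\Zb'}U.
\]
Except with probability $e^{-K}$, we have $\|\Zb'\|^2\le9D$, and then $\E[e^{\pm4a\ip{\Zb'}W}\mid X']\le C$. Also $\E e^{4\|U\|/\sqrt D}\le C$. By Markov's inequality, the conditional expectations of these three exponentials given $(X_\sigma,X')$ are at most $e^{2K}$, except with probability $Ce^{-K}$. If in addition $a^2D\|\Zb-\Zb'\|^2\le1$, then Cauchy--Schwarz yields $b_2\le4K$. Therefore
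\begin{equation}\label{eq:fail}
\Prob(\mathsf T_a>1)\le Ce^{-K}+a^2D\,\E\|\Zb-\Zb'\|^2+a^4D^2\,\E\|\Sigma\|_{\mathrm F}^2.
\end{equation}

Let $t=\sigma^2$, and let $J(t)=\E\|s^\star_\sigma(X_\sigma)\|^2\le d/t$ be the Fisher information. It obeys the classical identity $J'(t)=-\E\|\nabla s^\star_\sigma(X_\sigma)\|_{\mathrm F}^2$. Since $\Zb'=\E[\Zb\mid X']=-\sigma s^\star_{\sigma\sqrt{1+r}}(X')$, we obtain
\[
\E\|\Zb-\Zb'\|^2=t\big(J(t)-J((1+r)t)\big),\qquad\E\|\Sigma\|_{\mathrm F}^2\le2d-2t^2J'(t).
\]
Integrate against $\mathrm dt/t$ over $[1/4,4^M]$. A change of variables bounds the first integral by $CrdM$, and integration by parts bounds the second by $CdM$.

Because $\upsilon$ is uniform, the starting levels of the possible steps of size $h$ have intensity at most $1/h$ in $\log_2\sigma$. By \eqref{eq:dom} and \eqref{eq:fail}, the expected number of failed tests of size $h$ is at most
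\[
\frac{CM}h\big(e^{-K}+a^4D^3\big)\le\poly e^{-K}+CMK^3a^3D^3.
\]
Summing over dyadic $a\le D^{-3/4}$ gives $O(MK^3D^{3/4})$. The number $M/h_1$ of initial proposals has the same order, and each failure creates two more proposals. A proposal costs $O(K^2)$ evaluations, so the expected total is $O(d^{3/4}K^7)$. This proves part (b). \qed

\end{document}
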